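# Identifiability of Deep Generative Copulas with Dense Weights, Unknown Activations and Unknown Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative copula adds Gaussian noise to a latent signal and then applies an unknown monotone transformation to each coordinate. We determine exactly when these transformations are identified up to location and scale, with no assumption on the distribution of the signal. For sub-Gaussian signals the only obstruction is polynomial dependence, and a sharp tail condition excludes it for every dependent coordinate. Because the signal is unrestricted, the result can be applied to one layer of a network after another. We thereby prove that a nonlinear Gaussian belief network is determined by the copula of its output: its depth, widths, weights, noise variances and hidden activation functions are all strictly identifiable. The weights need only have full column rank and give every hidden unit two children. The activations belong to a nonparametric class containing the ReLU, leaky ReLU, ELU, softplus and sigmoid functions. No sparsity, pure children or auxiliary variables are required.

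## 1 Introduction

The hidden layers of a deep generative model can be interpreted only if the data determine them. Existing guarantees usually restrict the network through sparse connections, discrete units or observed side information. Most also treat the scale of each observed variable as known, although test scores, assay readings and many other measurements are meaningful only through their order.

Feldman and Gu (2026) remove the last restriction in their Deep Discrete Encoder (DDE) copula, where a binary network drives a Gaussian layer that is observed through unknown monotone transformations. They prove identifiability when the depth and widths are known, each latent unit has two pure children, and a separation condition holds. Their argument first recovers the latent classes by a tensor decomposition. It then uses the Gaussian noise within each class to recover the latent scale.

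We show that these steps can be taken in the opposite order. Gaussian noise fixes the scale before anything is known about the latent structure, apart from one class of exceptions. Theorem 1 characterizes that class for arbitrary latent distributions. Theorem 2 reduces it to polynomial dependence for sub-Gaussian signals. The exceptions are not limited to independent coordinates: the Farlie–Gumbel–Morgenstern copula in Example 1 is one, and it lies exactly at the boundary of our tail condition.

Next, we apply this characterization recursively. A hidden layer with Gaussian noise and monotone activations is itself a generative copula, whose signal is supplied by the rest of the network. Theorem 3 identifies the whole network in this way, including its architecture and a separate unknown activation at each unit. The networks are the nonlinear Gaussian belief networks of Hinton and Ghahramani (1997) and Frey and Hinton (1999), and every weight matrix may be square and dense. Theorem 4 deduces that the rank likelihood posterior recovers the depth and widths.

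The closest results are those for Bayesian pyramids (Gu and Dunson, 2023), DDEs (Lee and Gu, 2026) and the DDE copula, all of which have discrete hidden units. For continuous units, Khemakhem et al. (2020) use auxiliary variables and Moran et al. (2022) use anchor features. Kivva et al. (2022) use Gaussian mixture priors and piecewise affine decoders. These three papers concern one latent vector and a known observed scale. Post-nonlinear mixtures allow unknown scales, with identification based on independent sources (Taleb and Jutten, 1999; Achard and Jutten, 2005) or noiseless redundant channels (Lyu and Fu, 2022). Gaussian mixture copulas (Bilgrau et al., 2016; Feldman and Kowal, 2024) are parametric cases of our model.

More broadly, Gassiat, Le Corff and Lehéricy (2022) use entire functions and dependence between coordinates to solve a complementary problem, in which the scale is known and the noise is not. Our main tool is a common factorization of entire functions, in the spirit of Eremenko and Rubel (1996), combined with a growth inequality of Pólya (1926). Recovering a mixing matrix from the faces of a box goes back at least to Babaie-Zadeh, Jutten and Nayebi (2002).

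Section 2 defines the models, Section 3 states the results, and Section 4 discusses their limits. The Supplementary Material gives all proofs.

## 2 Generative Copulas

A *Gaussian convolution* is a random vector
$$
Z=X+\Gamma^{1/2}\varepsilon\in\mathbb R^J,\qquad \Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_J),\quad \gamma_j>0, \tag{1}
$$
where $\varepsilon\sim N(0,I)$ is independent of the *signal* $X$. The law of $X$ is arbitrary. Noise with any positive definite covariance is included, since part of it can be moved into $X$.

A *generative copula* model observes $Y_j=F_{Y_j}^{-1}\{F_{Z_j}(Z_j)\}$, with unknown margins $F_{Y_j}$. The DDE copula is the case in which $X$ is an affine function of a binary vector.

A *deep generative copula* of depth $D\ge0$ and widths $K^{(0)}=J,K^{(1)},\dots,K^{(D)}$ repeats this construction. For $d=D,\dots,0$,
$$
Z^{(d)}=B^{(d+1)}A^{(d+1)}+(\Gamma^{(d)})^{1/2}\varepsilon^{(d)},\qquad A^{(d)}_k=g^{(d)}_k\big(Z^{(d)}_k\big). \tag{2}
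$$
The noise vectors are independent, each $\Gamma^{(d)}$ is positive diagonal, and $B^{(d+1)}$ is a $K^{(d)}\times K^{(d+1)}$ matrix. We put $K^{(D+1)}=0$, so the top layer has zero signal. The observation is $Y=A^{(0)}$, and $g_j^{(0)}$ is the marginal transformation above. Each hidden unit has its own activation $g_k^{(d)}$, which absorbs any bias term.

## 3 Theoretical Properties

### 3.1 Identifiability of the Scale for Arbitrary Latent Distributions

Let $Z$ be as in (1), with $J\ge2$. We say that *the scale of coordinate $j$ is identified* if every Gaussian convolution $\widetilde Z$ with the same copula satisfies $\widetilde Z_j\overset d=aZ_j+b$ for some $a>0$ and $b$. No restriction is placed on the signal or noise variances of $\widetilde Z$. If every scale is identified, the copula determines the joint law of $Z$ up to coordinatewise location and scale.

Call coordinate $j$ *exceptional* if, for some increasing bijection $T:\mathbb R\to(0,1)$,
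$$
P\{T(Z_j)\le t\mid Z_{-j}\}=\sum_{m\ge0}h_m(Z_{-j})\,t^m\quad(0\le t\le1),\qquad \|h_m\|_\infty^{1/m}\to0 . \tag{3}
$$
Thus, on some bounded scale, the conditional distribution functions extend uniformly to entire functions. This is a property of the copula. A coordinate independent of the others is exceptional, with $T=F_{Z_j}$.

**Theorem 1 (Exact criterion for identification of the scale).** *For every Gaussian convolution, the scale of coordinate $j$ is identified if and only if $j$ is not exceptional.*

**Remark 1 (A simple sufficient condition).** The functions in (3) are equicontinuous on $[0,1]$, so the conditional laws of $Z_j$ are tight outside a null set. Hence the scale is identified whenever the conditional median of $Z_j$ given $Z_{-j}$ is not essentially bounded. No moments are needed.

For light tails the criterion becomes algebraic. With $x_\pm=\max(\pm x,0)$, define
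$$
\tau_\pm=\inf\big\{\tau>0:\ E\exp\{(X_j)_\pm^2/(2\tau^2)\}<\infty\big\}.
$$

**Theorem 2 (Sub-Gaussian signals).**

1. *Suppose $\min(\tau_-,\tau_+)<\infty$. The scale of coordinate $j$ fails to be identified if and only if (3) holds with finitely many nonzero terms.*
2. *Suppose $\tau_-$ and $\tau_+$ are finite and $\tau_-\tau_+<\gamma_j$. The scale of coordinate $j$ is identified if and only if $Z_j$ is not independent of $Z_{-j}$.*

**Example 1 (The tail condition is sharp).** Let $V_1,V_1',V_2,V_2'$ be independent $N(0,2)$ variables. According to one fair coin, set $Z_j=\max(V_j,V_j')$ for both $j$, or $Z_j=\min(V_j,V_j')$ for both $j$. This is a Gaussian convolution with noise $(V_j+V_j')/2$ and signal $\pm|V_j-V_j'|/2$. Both are standard normal, so $\tau_-\tau_+=\gamma_j=1$. The copula density is
$$
1+(1-2u_1)(1-2u_2).
$$
Now add independent random signs to the four variables before taking maxima or minima. The copula is unchanged and $(V_j+V_j')/2$ still splits off as independent noise, but the margins are no longer normal. The order-statistic representation of this copula is known; see Baker (2008).

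**Corollary 1 (Bounded signals).** *Let $Z$ and $\widetilde Z$ be Gaussian convolutions with bounded signals, standardized coordinates and the same copula. If no coordinate is independent of the others, then $\Gamma=\widetilde\Gamma$ and $X\overset d=\widetilde X$.*

**Interpretation.** For a bounded decoder with dependent coordinates, unknown margins cost only location and scale. Any identifiability theorem for the Gaussian version of such a model transfers to its copula version. This includes the DDE copula, whatever its graph.

### 3.2 Identifiability of the Canonical Deep Generative Copula

**Canonical parameterization.** We require every $Z_k^{(d)}$ and every hidden $A_k^{(d)}$ to have mean zero and variance one. Rescaling the parameters achieves this without changing the law of $Y$ or affecting the assumptions below.

Two symmetries remain. The units of a hidden layer can be permuted. A hidden unit can also be reflected, by negating its incoming and outgoing weights and replacing $g(z)$ with $-g(-z)$. Networks related by these operations are called *equivalent*.

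**Assumption 1 (Rank and two children).** Each $B^{(d)}$, $1\le d\le D$, has full column rank and at least two nonzero entries in every column.

**Assumption 2 (Activations).** Each hidden activation is continuous, nondecreasing, not affine, and of at most linear growth. It is real-analytic and nonconstant on some open interval. On some half-line it is either bounded or affine.

**Assumption 3 (Margins).** The range of each $F_{Y_j}$ has an accumulation point in $(0,1)$.

Assumption 2 covers the activations named in the abstract and every continuous, nondecreasing, non-affine function with finitely many linear pieces. Assumption 3 holds for every margin that is not purely discrete, including censored and zero-inflated continuous variables.

**Theorem 3 (Strict identifiability of deep generative copulas).** *Suppose two canonical networks of the form (2) satisfy Assumptions 1–3 and give the same law of $Y$. Then they have the same depth and widths, and they are equivalent. In particular, the copula of $Z^{(0)}$ determines all weights, noise variances and hidden activations, up to permutation and reflection of hidden units.*

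**Remark 2 (Role of the assumptions).** The three structural conditions cannot simply be deleted. Affine activations give Gaussian factor models, with their rotational ambiguity. Two top-layer ReLU units with equal columns can be merged into one unit with a different activation. A top-layer unit whose only child is an observed variable with no other parent can be removed without changing the copula.

### 3.3 Rank-likelihood Posterior Consistency

Let $\Psi$ be the space of equivalence classes of networks of all depths and widths, with the output transformations omitted. Matrices carry the Euclidean topology and activations carry the topology of locally uniform convergence. Each architecture forms a separate open and closed set.

Let $\Pi$ be a prior concentrated on a Borel set of canonical networks satisfying Assumptions 1 and 2. Write $\Pi_n$ for the posterior based on the rank likelihood (Hoff, 2007) of $n$ independent observations.

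**Theorem 4 (Consistency with unknown architecture).** *Suppose the margins are continuous. For $\Pi$-almost every true network, almost surely, $\Pi_n$ gives probability tending to one to every neighborhood of that network. In particular, the posterior probability of the true depth and widths tends to one.*

**Interpretation.** The proof is the Doob argument that Feldman and Gu (2026) apply with known widths. Theorem 3 is what allows the architecture and activations to be unknown.

## 4 Discussion

Gaussian noise determines the scale on which it was added, except under the dependence described by (3). Hidden layers satisfying Assumptions 1 and 2 never induce that dependence at a unit with a parent. Their parameters can therefore be recovered successively from order information alone.

These results give no convergence rates, and Theorem 4 holds only outside a prior null set. Theorem 3 does not cover purely ordinal or count margins, layers that widen with depth, or activations such as $z+\tanh z$. Determining which other noise laws fix the scale also remains open.

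# Supplementary Material

## A Proofs of Theoretical Results

For an entire function $h$, write $M_x(h;r)=\max_{|z-x|\le r}|h(z)|$ and $M=M_0$. We use two classical inequalities.

Pólya (1926) proved that $M(H;c_0M(T;r))\le M(H\circ T;2r)$ for all $r>0$ and all entire $H,T$ with $T(0)=0$. Here $c_0\in(0,1)$ is an absolute constant. By translation, for any entire $H,T$,
$$
M\big(H;\,c_0M_x(T;r)-2|T(x)|\big)\le M_x(H\circ T;2r) \tag{S.1}
$$
whenever the radius on the left is positive.

Next, let $x$ be real. Suppose $|h|\le a$ on $[x-\rho,x+\rho]$ and $M_x(h;\rho)\le b$, where $0<a\le b$. In a half-disc of radius $\rho$, the arc has harmonic measure at most $(4/\pi)\arctan(r/\rho)$ at points within distance $r$ of the center. The two-constants theorem therefore gives
$$
M_x(h;r)\le a\,(b/a)^{4r/(3\rho)},\qquad 0<r<\rho. \tag{S.2}
$$
Consequently, a nonconstant entire function bounded on $\mathbb R$ has $\log M(h;\rho)\ge c\rho$ for all large $\rho$. If it is bounded on a real half-line, applying this to $h(t_0\pm z^2)$ gives $\log M(h;\rho)\ge c\sqrt\rho$.

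Finally, let $F$ and $p$ be the distribution function and density of $\mu*N(0,1)$, for a probability measure $\mu$. Both are entire. If $q$ is the density of $\mu*N(0,v)$ with $1/2\le v\le1$, then
$$
|F(x+iy)|\le1+|y|e^{y^2/2},\qquad p(x')^2\le e^{(x-x')^2}p(x),\qquad p(x)^2\le q(x). \tag{S.3}
$$
The first bound follows from $|p(x+iy)|\le e^{y^2/2}p(x)$. The others follow from Jensen's inequality, $p(x')^2\le(2\pi)^{-1}\int e^{-(x'-u)^2}\mu(du)$, and $(x'-u)^2\ge(x-u)^2/2-(x-x')^2$.

### A.1 Proof of Theorem 1

Fix $j$ and rescale so that $\gamma_j=1$. We first show that any two scales factor through a common one. Growth estimates then force the common scale to be affine or bounded. In the bounded case we construct a second scale by perturbation.

By (S.3) and Cauchy's estimates, $\mathbf F(z)=P(Z_j\le z\mid Z_{-j})$ extends to an entire function with values in $L^\infty$.

**Lemma S.1 (Common factorization).** *Let $\mathbf F,\mathbf G$ be entire functions with values in $L^\infty$ of a probability space, real on $\mathbb R$, with $E\mathbf F$ nonconstant. Suppose $\mathbf F=\mathbf G\circ f$ on $\mathbb R$ for a continuous injection $f:\mathbb R\to\mathbb R$. Then there are scalar entire functions $T,\widetilde T$ and an entire $L^\infty$-valued function $\mathbf H$, all real on $\mathbb R$, such that*
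$$
\mathbf F=\mathbf H\circ T,\qquad \mathbf G=\mathbf H\circ\widetilde T,\qquad T=\widetilde T\circ f\ \text{ on }\mathbb R .
$$

*Proof.* We use the classical surface of function elements (Weyl, 1955, §§2–3), recalling its construction for vector-valued functions.

Consider a holomorphic germ $\mathbf u$ with $E\mathbf u$ nonconstant. Choose a local coordinate in which $E\mathbf u=c+t^m$, and let $l$ be the greatest common divisor of the positive exponents in the series of $\mathbf u$. Then $\mathbf u(t)=\mathbf k(t^l)$, and $\mathbf k$ is injective near zero. Indeed, $\mathbf k(t)=\mathbf k(t')$ forces $t'=\zeta t$ with $\zeta^{m/l}=1$, and $\mathbf k(\zeta t)-\mathbf k(t)$ has isolated zeros when $\zeta\ne1$. This injective factor is unique up to a biholomorphic change of coordinate. Call its equivalence class the *element* of $\mathbf u$.

Each injective $\mathbf k$ defines a chart on the set of elements, by sending $t$ to the element of $\mathbf k$ at $t$. The transition maps are holomorphic.

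The resulting space is Hausdorff. Two elements that cannot be separated have representatives with $E\mathbf k_i=c+t^{m_i}$ which agree at points tending to their centers. The identity theorem then gives $\mathbf k_1(s^{m_2})\equiv\mathbf k_2(\zeta s^{m_1})$ for a root of unity $\zeta$, so the elements coincide. Each component is thus a Riemann surface, on which evaluation at the center is a holomorphic map $\mathbf h$.

Let $\alpha(z)$ and $\widetilde\alpha(z)$ be the elements of $\mathbf F$ and $\mathbf G$ at $z$. These maps are holomorphic on $\mathbb C$, with $\mathbf F=\mathbf h\circ\alpha$ and $\mathbf G=\mathbf h\circ\widetilde\alpha$. Wherever $(E\mathbf G)'(f(x))\ne0$, the function $f$ extends holomorphically near $x$, so $\alpha(x)=\widetilde\alpha(f(x))$. By continuity this holds on all of $\mathbb R$. Both maps therefore take values in one component $S$.

The universal cover of $S$ is not the disc, by Liouville's theorem applied to a lift of $\alpha$. It is not the sphere, because $E\mathbf h$ is holomorphic and nonconstant. By uniformization there is a covering $\varpi:\mathbb C\to S$, which we choose with $\varpi(0)=\alpha(0)$. Lift $\alpha,\widetilde\alpha$ to entire functions with $T(0)=\widetilde T(f(0))=0$, and set $\mathbf H=\mathbf h\circ\varpi$. Uniqueness of path lifting gives $T=\widetilde T\circ f$ on $\mathbb R$.

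It remains to arrange reality. The operation $\mathbf k(t)\mapsto\overline{\mathbf k(\bar t)}$ is an antiholomorphic involution of $S$ fixing $\alpha(\mathbb R)$ and $\widetilde\alpha(\mathbb R)$ pointwise. Its lift fixing zero has the form $t\mapsto\omega\bar t$ with $|\omega|=1$. After a rotation of the coordinate, $\omega=1$. Then $\mathbf H$ is real on $\mathbb R$, and uniqueness of lifts shows the same for $T$ and $\widetilde T$. ∎

From now on, $F_w$ denotes the conditional distribution function of $Z_j$ given $X_{-j}=w$. It is the distribution function of $\mu_w*N(0,1)$, where $\mu_w$ is the conditional law of $X_j$. Put $p_w=F_w'$.

**Lemma S.2 (Conditioning on the signal).** *If $j$ is exceptional, then for all $w$ outside a null set,*
$$
F_w=H_w\circ T . \tag{S.4}
$$
*Here $T$ is entire and restricts to an increasing bijection $\mathbb R\to(0,1)$. The functions $H_w$ are entire, real on $\mathbb R$, measurable in $w$, and bounded on compact sets uniformly in $w$.*

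*Proof.* Apply Lemma S.1, taking $\mathbf G$ to be the series in (3) and $f$ to be the bijection there. We obtain $\mathbf F=\mathbf H\circ T$, where $T(\mathbb R)=\widetilde T((0,1))$ is bounded. Since $(E\mathbf F)'>0$ on $\mathbb R$, the function $T$ is strictly monotone there. An affine change makes it increasing with range $(0,1)$.

For bounded measurable $u$, define
$$
b_u(X_{-j})=E\{u(Z_{-j})\mid X_{-j}\},\qquad H^u=E\{u(Z_{-j})\mathbf H\}.
$$
Then
$$
H^u(T(z))=E\{b_u(X_{-j})F_{X_{-j}}(z)\}.
$$
As $T$ is unbounded on $\mathbb C$, (S.1) and (S.3) give $M(H^u;R)\le C_R\|b_u\|_1$ for every $R$.

The $m$th Taylor coefficient of $H^u$ is therefore a linear functional of $b_u$ with norm at most $\inf_RC_RR^{-m}$. By the Hahn–Banach theorem it equals $E(b_uh_m^*)$ for a real function $h_m^*$ of $X_{-j}$ obeying the same bound. Put $H_w(t)=\sum_mh_m^*(w)t^m$.

For real $z$, the bounded function $\beta(w)=F_w(z)-H_w(T(z))$ satisfies $E\{\beta(X_{-j})u(Z_{-j})\}=0$ for all $u$. Gaussian convolution is injective on finite signed measures, so $\beta=0$ almost surely. Taking rational $z$ proves (S.4). ∎

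**Lemma S.3 (Construction of a second scale).** *Under (S.4), there are $s>0$, a non-affine increasing bijection $f$ of $\mathbb R$, and a probability kernel $\nu_w$ such that $F_w\circ f^{-1}$ is the distribution function of $\nu_w*N(0,s^2)$.*

*Proof.* Constants below do not depend on $w$, $x$, $\rho$ or $\delta$.

*Step 1: a uniform lower bound.* By Montel's theorem the closure $\mathcal K$ of $\{H_w\}$ is compact. Its members are nondecreasing on $[0,1]$ and take the values $0$ and $1$ at the endpoints, so none is constant. Compactness of $\mathcal K\times[0,1]$ gives $m\ge1$ and $c>0$ with $\max_{1\le l\le m}|H^{(l)}(t)|\ge c$ throughout that set.

Let $0\le t<t+\ell\le1$. The Taylor polynomial of degree $m$ of $u\mapsto H(t+\ell u)-H(t)$ has supremum norm at least $c'\ell^m$ on $[0,1]$, and the remainder is $O(\ell^{m+1})$. Monotonicity yields $H(t+\ell)-H(t)\ge c''\ell^m$, first for small $\ell$ and then for all $\ell$. With (S.3), this gives
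$$
\{T(x+1)-T(x)\}^m\le C\{F_w(x+1)-F_w(x)\}\le C'p_w(x)^{1/2}.
$$

For $N=24m$ and $0<\delta\le1$, define
$$
\psi(z)=\{T(z)-\tfrac13\}\{T(z)-\tfrac23\}\{T(z+1)-T(z)\}^N,\qquad R_w=H_w\circ(T+\delta\psi)-F_w .
$$
The functions $H_w$ are uniformly Lipschitz on bounded sets, so
$$
|R_w(x)|\le C\delta\,p_w(x)^{12},\qquad x\in\mathbb R. \tag{S.5}
$$

*Step 2: growth away from the real line.* For real $x$ and $\rho\ge1$, put $Q=\max\{1,M_x(T;2\rho)\}$. On $|z-x|\le\rho$ we have $|T|+|\psi|\le(2Q)^{N+3}$. Cauchy's estimate for $H_w'$ gives
$$
M_x(R_w;\rho)\le\delta\,M\big(H_w;(2Q)^{N+4}\big).
$$
If $Q$ is below a sufficiently large fixed constant, the right side is at most $C\delta$. Otherwise, let $\Lambda=3(N+5)$. Since $|T|\le1$ on $\mathbb R$, (S.2) gives
$$
(2Q)^{N+4}\le c_0Q^{N+5}-2\le c_0M_x(T;\Lambda\rho)-2.
$$
Then (S.1) shows that $M_x(R_w;\rho)\le\delta M_x(F_w;2\Lambda\rho)$. In both cases,
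$$
M_x(R_w;\rho)\le C\delta e^{L\rho^2}, \tag{S.6}
$$
where we may take $L\ge6$.

*Step 3: deconvolution.* By (S.5) and (S.3), $|R_w|\le C\delta e^{L\rho^2}p_w(x)^6$ on $[x-\rho,x+\rho]$. Interpolating with (S.6) by (S.2) gives
$$
M_x(R_w;\rho/2)\le C\delta e^{L\rho^2}p_w(x)^2.
$$
Take $\rho=2(|y|+1)$ and apply Cauchy's estimate to obtain
$$
|R_w'(x+iy)|\le C\delta\,e^{8Ly^2}p_w(x)^2 .
$$

Choose $s^2<1/(16L)$, and let $\xi,\xi'$ be independent standard normal variables. The function $r_w(x)=ER_w'(x+is\xi)$ is real and satisfies $|r_w|\le C\delta p_w^2$. By the mean value property on circles,
$$
Er_w(x+s\xi')=ER_w'\{x+s(\xi'+i\xi)\}=R_w'(x).
$$

Let $q_w$ be the density of $\mu_w*N(0,1-s^2)$. By (S.3), one small $\delta$ makes $q_w+r_w>0$ for all $w$. The derivative of $G_w=H_w\circ(T+\delta\psi)$ is the convolution of $q_w+r_w$ with $N(0,s^2)$. Since $\psi$ vanishes at $\pm\infty$, the limits of $G_w$ are $0$ and $1$. Hence $q_w+r_w$ is the density of a probability kernel $\nu_w$.

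As $G_w$ is strictly increasing, $T+\delta\psi$ is injective on $\mathbb R$, and so it is an increasing bijection onto $(0,1)$. Put $f=(T+\delta\psi)^{-1}\circ T$, so that $G_w\circ f=F_w$. The fixed points of $f$ are the real zeros of $\psi$. There are exactly two, so $f$ is not affine. ∎

*Proof of Theorem 1.* Suppose $j$ is exceptional. By Lemmas S.2 and S.3, $f(Z_j)$ has conditional law $\nu_w*N(0,s^2)$ given $X_{-j}=w$. Also, $\varepsilon_{-j}$ is independent of $(Z_j,X_{-j})$. Thus $(f(Z_j),Z_{-j})$ has the law of a Gaussian convolution. It has the copula of $Z$, and $f$ is not affine, so the scale is not identified.

Conversely, let $\widetilde Z$ be a Gaussian convolution with the copula of $Z$, and put $f=F_{\widetilde Z_j}^{-1}\circ F_{Z_j}$. The conditional laws of $f(Z_j)$ given $Z_{-j}$ are convolutions with $N(0,\widetilde\gamma_j)$. Apply Lemma S.1 to $\mathbf F$ and $\mathbf G(z)=P\{f(Z_j)\le z\mid Z_{-j}\}$. With $H=E\mathbf H$,
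$$
F_{Z_j}=H\circ T,\qquad F_{\widetilde Z_j}=H\circ\widetilde T .
$$
Both $T$ and $\widetilde T$ are strictly monotone on $\mathbb R$, with a common range $I$. The function $H$ is nonconstant and bounded on $I$.

Suppose $I$ is unbounded. Then $\log M(H;R)\ge c\sqrt R$ for large $R$, whereas $\log M(F_{Z_j};r)=O(r^2)$. By (S.1), $M(T;r)=O(r^4)$, so $T$ is a polynomial. Being strictly monotone, it has odd degree, and $I=\mathbb R$. Now $\log M(H;R)\ge cR$, and the same argument gives $\deg T\le2$. Hence $T$ is affine. So is $\widetilde T$, and therefore so is $f$.

If $f$ is not affine, $I$ must thus be bounded. An affine change of variable turns $\mathbf F=\mathbf H\circ T$ into (3). ∎

### A.2 Proof of Theorem 2

We keep $\gamma_j=1$. The argument compares the decay of $T$ along the real axis with its growth along the imaginary axis.

Chernoff's bound shows that, for almost every $w$ and all $0<\lambda_\pm<1/(1+\tau_\pm^2)$,
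$$
F_w(-x)=O(e^{-\lambda_-x^2/2}),\qquad 1-F_w(x)=O(e^{-\lambda_+x^2/2}),\qquad x\to\infty. \tag{S.7}
$$
Under (S.4), define
$$
\kappa=\limsup_{y\to\infty}\,2y^{-2}\log\{1+|T(iy)|\}.
$$
Say that $X$ has *finite rank at $j$* if its law is a finite sum $\sum_m\alpha_m(dx_j)\beta_m(dx_{-j})$ of products of finite signed measures.

**Lemma S.4 (Light tails force polynomials).** *Assume (S.4).*

1. *If $T(-x)$ or $1-T(x)$ is $O(e^{-\lambda x^2/2})$ as $x\to\infty$, then $\lambda\le\kappa$.*
2. *If $\min(\tau_-,\tau_+)<\infty$, then $\kappa>0$, the $H_w$ are polynomials of degree at most $4/\kappa$, and $X$ has finite rank at $j$.*

*Proof.* If $H_w$ has a nonzero Taylor coefficient of order $k\ge1$, then $M(H_w;R)\ge cR^k$. By (S.1) and (S.3),
$$
k\log M(T;r)\le\{2+o(1)\}r^2 . \tag{S.8}
$$
In particular, $\log M(T;r)=O(r^2)$.

Suppose the decay in part 1 holds on the left and $\kappa<b<\lambda$. Regard $T(z)e^{bz^2/2}$ on the second quadrant as a function of $z^2$. It has exponential type in a half-plane and decays exponentially along the boundary line. By Carlson's theorem such a function is zero (Titchmarsh, 1939, §5.8), a contradiction. For the right tail, use $1-T$ on the first quadrant.

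For part 2, $H_w$ and $1-H_w$ have zeros of finite order at $0$ and $1$, respectively. By (S.7), one tail of $T$ therefore has Gaussian decay, and $\kappa>0$. Then (S.8) gives $k\le4/\kappa$.

The $F_w$ consequently span a finite-dimensional space. By injectivity of Gaussian convolution, so do the $\mu_w$. Expanding $\mu_w$ in a basis gives finite rank. ∎

*Proof of Theorem 2.* We have $P(Z_j\le z\mid Z_{-j})=E\{F_{X_{-j}}(z)\mid Z_{-j}\}$. Part 1 thus follows from Theorem 1 and Lemmas S.2 and S.4.

For part 2, an independent coordinate is exceptional. Suppose instead that $j$ is exceptional and $Z_j$ is not independent of $Z_{-j}$. Choose $w,w'$ satisfying (S.4) and (S.7) with $F_w\ne F_{w'}$. The nonzero polynomial $H_w-H_{w'}$, of degree $k$, vanishes at $0$ and $1$. The orders $m_-,m_+$ of these zeros satisfy $m_-+m_+\le k$.

Applying (S.3) to $F_w-F_{w'}$ on the imaginary axis gives $k\kappa\le1$. On the real axis,
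$$
|F_w(-x)-F_{w'}(-x)|\asymp T(-x)^{m_-},\qquad x\to\infty,
$$
so Lemma S.4 gives $\lambda_-\le m_-\kappa$. Likewise $\lambda_+\le m_+\kappa$. Hence
$$
\frac1{1+\tau_-^2}+\frac1{1+\tau_+^2}\le(m_-+m_+)\kappa\le1 .
$$
This is equivalent to $\tau_-\tau_+\ge1$, contrary to the hypothesis. ∎

### A.3 Proofs of Theorem 3 and Corollary 1

We remove one layer at a time. Lemma S.5 recovers its copula, Lemma S.7 its scale, Lemma S.9 its noise, and Lemma S.6 its weights.

**Lemma S.5 (Recovery of the copula).** *Let $Z$ be a Gaussian convolution and $A_k=g_k(Z_k)$, with each $g_k$ nondecreasing. If the range of each $F_{A_k}$ has an accumulation point in $(0,1)$, then the law of $A$ determines the copula of $Z$ among copulas of Gaussian convolutions.*

*Proof.* The distribution function of $Z$ is real-analytic, and its margins have positive derivatives. Its copula $C$ is therefore real-analytic on the open cube. The identity $P(A\le a)=C(F_{A_1}(a_1),\dots,F_{A_K}(a_K))$ determines $C$ on the product of the ranges. Apply the identity theorem in each coordinate in turn. ∎

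In Lemmas S.6, S.7 and S.9, $Z\in\mathbb R^K$ is a Gaussian convolution and $A_k=g_k(Z_k)$, with each $g_k$ satisfying Assumption 2. Let $I_k$ be the interior of the range of $g_k$. Since $Z$ has a positive density, the support of $A$ is the closure of $\prod_kI_k$. Call a point *regular* if, near it, the law of $A$ has a real-analytic density that is not identically zero.

**Lemma S.6 (The regular set).** *The regular set is $\prod_kO_k$, where each $O_k$ is a nonempty proper open subset of $\mathbb R$.*

*Proof.* For $a\in I_k$, put $\chi_k(a)=\sup\{z:g_k(z)\le a\}$. Let $O_k$ be the set of points of $I_k$ near which $\chi_k$ is analytic. On $\prod_kO_k$, the distribution function of $A$ is the analytic function $F_Z(\chi_1(a_1),\dots,\chi_K(a_K))$. These points lie in the support, so they are regular.

Conversely, a regular point is interior to the support. Choose a small box $\prod_k(l_k,u_k)$ around it, and let $U$ be the product of its sides other than the $k$th. The function $\Theta(z)=P(Z_k\le z,\ A_{-k}\in U)$ is analytic with $\Theta'>0$. Moreover,
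$$
\Theta(\chi_k(t))-\Theta(\chi_k(l_k))=P(l_k<A_k\le t,\ A_{-k}\in U)
$$
is analytic for $t\in(l_k,u_k)$. Hence so is $\chi_k$.

The set $O_k$ is nonempty because $g_k$ is analytic with positive derivative somewhere. If $g_k$ is bounded on a half-line, then $I_k\ne\mathbb R$. Otherwise $\chi_k$ is affine on a half-line, and $O_k=\mathbb R$ would make $g_k$ affine. ∎

Each component of the regular set is thus an open box with at least one face perpendicular to each coordinate axis. Near a boundary point of such a box, the law has no analytic density.

**Lemma S.7 (Infinite rank).** *Let $B$ have full column rank and at least two nonzero entries in each column. If row $j$ is nonzero, then $X=BA$ does not have finite rank at $j$.*

*Proof.* First suppose that the coordinate vector $e_j$ is not in $\operatorname{col}(B)$. Then $X_j=L(X_{-j})$ for a linear function $L$, and the support of $X_j$ contains an interval. For any $n$, take disjoint sets $U_1,\dots,U_n$ of positive $X_j$-probability. The matrix $[P\{X_j\in U_a,\ L(X_{-j})\in U_b\}]_{a,b}$ is diagonal of rank $n$, which excludes finite rank.

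Now suppose $e_j=Bv$. Identify $\operatorname{col}(B)$ with $\mathbb R\times V$ through $(x,y)=(x_j,x_{-j})$. The latent coordinates are linear functions $a_k=v_kx+L_k(y)$.

Some $k$ has both $v_k\ne0$ and $L_k\ne0$. Otherwise, linear independence of the $a_k$ would leave exactly one nonzero $v_k$, and column $k$ of $B$ would be a multiple of $e_j$. For this $k$, let $\mathcal Q$ be a component of the regular set, and let $\mathcal E$ be an open face of $\mathcal Q$ on which $a_k$ is constant.

Assume that $X$ has finite rank at $j$. Among open products $U\times U'$ meeting $\mathcal E$, choose one on which the law has a representation $\sum_{m\le r}\alpha_m\otimes\beta_m$ with $r$ smallest. At every $(x,y)\in\mathcal E\cap(U\times U')$, the $\alpha_m$ are linearly independent on each neighborhood of $x$, and the $\beta_m$ on each neighborhood of $y$. Otherwise a smaller product would need fewer terms.

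Fix such a point $(x_0,y_0)$, and choose $\eta\in V$ with $L_k(\eta)=-v_k$. For small $t\ne0$ of the appropriate sign,
$$
(x_0,y_0)\pm t(1,\eta)\in\mathcal E\cap(U\times U'),\qquad (x_0+t,y_0)\in\mathcal Q,\qquad(x_0,y_0-t\eta)\in\mathcal Q .
$$
The law has an analytic density near $(x_0+t,y_0)$. Integrate it in $x$ against bounded functions that are supported near $x_0+t$ and dual to the $\alpha_m$. This shows that every $\beta_m$ has an analytic density near $y_0$. The same argument at $(x_0,y_0-t\eta)$ shows that every $\alpha_m$ has an analytic density near $x_0$.

The law therefore has an analytic density near $(x_0,y_0)$. This is a boundary point of $\mathcal Q$, a contradiction. ∎

Say that a function *decays on a cone* if it is $O(e^{-c|s|^2})$, for some $c>0$, on a nonempty open cone.

**Lemma S.8 (Measures on an orthant).** *If a finite signed measure $\nu$ is supported in a translate of $[0,\infty)^K$ and its Fourier transform decays on a cone, then $\nu=0$.*

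*Proof.* Translate and rescale so that $\widehat\nu(\zeta)=\int e^{i\zeta\cdot a}\nu(da)$ is bounded by one when all $\operatorname{Im}\zeta_k\ge0$. Let $\lambda\in(0,\infty)^K$, and let $\xi_k$ be independent centered Cauchy variables with scales $\lambda_k$. Poisson's inequality, applied in each variable, gives
$$
\log|\widehat\nu(it\lambda)|\le E\log|\widehat\nu(t\xi)|\le C-c't^2,\qquad t>0.
$$
The last step holds because, with positive probability, $\xi$ lies in the cone and has norm at least one.

The function $t\mapsto\widehat\nu(it\lambda)$ is bounded and holomorphic for $\operatorname{Re}t>0$. For every $a>0$, its product with $e^{at}$ is bounded on the positive real axis, and bounded by one on the imaginary axis. The Phragmén–Lindelöf principle, applied first to the two quadrants and then to the half-plane, bounds the product by one. Letting $a\to\infty$ gives $\widehat\nu(i\lambda)=0$. Thus the Laplace transform of $\nu$ vanishes. ∎

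**Lemma S.9 (No Gaussian component).** *If $B$ has full column rank, the characteristic function of $BA$ does not decay on a cone.*

*Proof.* Since $B^\top$ maps open cones onto open cones, it suffices to treat $A$. After reflections, each $g_k$ is either bounded below or agrees near $-\infty$ with an affine function $\ell_k$ of positive slope. Put $\omega_k(z)=\delta_{g_k(z)}$ in the first case and $\omega_k(z)=\delta_{g_k(z)}-\delta_{\ell_k(z)}$ in the second. Then
$$
\nu=E\bigotimes_k\omega_k(Z_k)
$$
is supported in a translated orthant.

For any $a_k$, the function $z\mapsto\omega_k(z)((a_k,\infty))$ has constant sign. For a suitable $a_k$ it is nonzero on an interval; in the second case this uses $g_k\ne\ell_k$. Since $Z$ has a positive density, $\nu(\prod_k(a_k,\infty))\ne0$.

Expand the product defining $\widehat\nu(s)$. One term is $Ee^{is\cdot A}$. Every other term contains a factor $e^{is_k\ell_k(Z_k)}$, and integrating out $\varepsilon_k$ bounds that term by $e^{-cs_k^2}$. Every open cone contains a smaller one on which $\min_k|s_k|\ge c|s|$. Decay of $Ee^{is\cdot A}$ on a cone would thus imply decay of $\widehat\nu$ on a cone, contradicting Lemma S.8. ∎

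*Proof of Theorem 3.* By Lemma S.5, $Z^{(0)}$ and $\widetilde Z^{(0)}$ have the same copula. Suppose inductively that $Z=Z^{(d)}$ and $\widetilde Z=\widetilde Z^{(d)}$ have the same dimension and copula. Write their signals as $X=BA$ and $\widetilde X=\widetilde B\widetilde A$, with zero signal at a top layer. The signals are sub-Gaussian because the activations grow at most linearly.

*Scale.* If row $j$ of $B$ is nonzero, Lemmas S.2, S.4 and S.7 show that $j$ is not exceptional. By Theorem 1, the laws of $Z_j$ and $\widetilde Z_j$ then differ by an increasing affine map. The same holds if row $j$ of $\widetilde B$ is nonzero. If both rows vanish, both laws are normal. Standardization makes the margins equal in every case, so $Z\overset d=\widetilde Z$.

*Noise.* The characteristic functions now satisfy
$$
Ee^{is\cdot\widetilde X}=Ee^{is\cdot X}\exp\{-s^\top(\Gamma-\widetilde\Gamma)s/2\}. \tag{S.9}
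$$
If $\gamma_j>\widetilde\gamma_j$, the left side decays on a cone around $e_j$. This is excluded by Lemma S.9, and trivially when $\widetilde X=0$. By symmetry $\Gamma=\widetilde\Gamma$, and hence $X\overset d=\widetilde X$.

*Width and depth.* The support of $X$ spans $\operatorname{col}(B)$, whose dimension is $K^{(d+1)}$. The next widths therefore agree. If they are zero, both networks have depth $d$.

*Weights.* Otherwise $B=\widetilde BP$ for an invertible matrix $P$, and $\widetilde A\overset d=PA$. The map $P$ sends a component of the regular set of $A$ onto one of $\widetilde A$, and it sends faces to faces. By Lemma S.6, each row of $P$ has exactly one nonzero entry. Unit variances make $P$ a signed permutation. After replacing the second network with an equivalent one, $B=\widetilde B$ and $A\overset d=\widetilde A$.

No $A_k$ is purely discrete, by Lemma S.6. Hence Lemma S.5 shows that $Z^{(d+1)}$ and $\widetilde Z^{(d+1)}$ have the same copula, which continues the induction.

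*Activations.* At the end, the laws of every $Z_k^{(d)}$ and $A_k^{(d)}$ agree in the two networks. So do the functions $g_k^{(d)}=F_{A_k^{(d)}}^{-1}\circ F_{Z_k^{(d)}}$. ∎

*Proof of Corollary 1.* Theorem 2 with $\tau_\pm=0$ gives $Z\overset d=\widetilde Z$. By Lemma S.8, the characteristic function of a bounded signal cannot decay on a cone. Equation (S.9) then gives $\Gamma=\widetilde\Gamma$ and $X\overset d=\widetilde X$. ∎

### A.4 Proof of Theorem 4

The space $\Psi$ is Polish, being a countable disjoint union of quotients of Polish spaces by finite groups. The map from a network to its copula is continuous: under common noise variables, convergence of the parameters gives almost sure convergence of $Z^{(0)}$.

By Theorem 3 this map is injective on the Borel set carrying $\Pi$. The Lusin–Souslin theorem states that an injective Borel map between standard Borel spaces has a Borel image and a Borel inverse. The network is therefore a measurable function of its copula.

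With continuous margins, the empirical copula is a function of the ranks and converges almost surely to the true copula. Under the joint law of parameter and data, the network is thus almost surely a measurable function of the infinite sequence of ranks.

The rank likelihood is the exact likelihood of the ranks, so $\Pi_n$ is the conditional law of the network given the ranks of the first $n$ observations. These ranks generate increasing $\sigma$-fields. Martingale convergence gives $\Pi_n(U)\to1\{\text{the network lies in }U\}$ almost surely, simultaneously for all $U$ in a countable base of $\Psi$. Fubini's theorem completes the proof. ∎
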